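\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[labelfont=bf]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}


\begin{document}

\title{A Short Proof of the Local Classification of Infinite Binary Information Systems by the Time and Space Complexity of Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Depth and number of nodes are the basic measures of time and space for decision trees. Durdymyradov and Moshkov studied their worst-case growth for deterministic and nondeterministic trees over infinite binary information systems, when a tree may use only the attributes that describe the problem. They showed that these systems fall into three complexity classes, and determined in which classes the best worst-case bounds on time and space can be met together. We give a short, self-contained proof of the classification and of the trade-off theorems. Its main step is a dimension count: the indicator functions of all nodes of a tree with $w$ working nodes lie in a vector space of dimension at most $w+1$. This count and its case of equality replace the structural analysis of minimal nondeterministic trees used previously.
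\end{abstract}

\section{Introduction}

A deterministic decision tree asks questions about an object one after another. A nondeterministic tree stores a system of decision rules, in which rules with a common beginning may share nodes. For both models, one would like to know how small the depth and the number of nodes can be, and whether the two can be small at once.

Durdymyradov and Moshkov \cite{DM} answered these questions, in the worst case, for infinite binary information systems under the \emph{local} approach, in which a tree uses only attributes from the description of the problem. Their main theorem says that exactly three types of behavior occur. Three further theorems describe the time-space trade-off for each type. In this paper, we prove all four theorems, together with the criteria that determine the type, using nothing beyond elementary linear algebra.

The closest earlier work is \cite{DM} and Moshkov's paper \cite{M23} on the \emph{global} approach, in which all attributes are allowed. The area is also the subject of the book \cite{DMO}; our comparison is with the proofs in the two papers. The proof in \cite{DM} takes its depth bounds from \cite[Theorem 4.3]{M05} and \cite[Theorem 8.2]{MZ}, and its bounds on the number of attribute value tuples from \cite{M05}. Its central part is a lower bound on the size of nondeterministic trees. For this, it introduces full subtrees, shows by surgery that a minimal tree has none at a nondeterministic branching, and applies two counting lemmas from \cite{M23}, proved there by induction on the number of terminal nodes. The surgery is then used again, under a depth constraint, to establish the trade-off.

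We replace that part by Lemma \ref{Ldim}, which applies to an arbitrary tree and does not modify it. A working node contributes at most one new dimension to the span of the indicator functions of the nodes, however many children it has. This gives the size bound. When the bound is attained, a linear functional turns the covering of the universe by the terminal nodes into Kraft's equality \cite{Kraft}. This gives the trade-off. We do not know of an earlier use of this argument for these questions.

The remaining steps are short versions of known arguments, and we prove them in full. Lemmas \ref{Lprune} and \ref{Lrules} and the three examples follow \cite{DM}. The upper bound in Lemma \ref{Lcells} is a form of the Sauer--Shelah lemma \cite{Sauer,Shelah}, with Smolensky's proof \cite{Smol}. The irredundant systems of Lemma \ref{Lirr} correspond to the star sets of Hanneke and Yang \cite{HY}. Lemma \ref{Lhalf} is the halving method of Moshkov \cite{M83} and Heged\H{u}s \cite{Heg}; its link with star sets appears in \cite{HY}.

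Section \ref{S2} states the results, Sections \ref{S3}--\ref{S5} prove them, and Section \ref{S6} concludes.

\section{Main Results}\label{S2}

An \emph{infinite binary information system} is a pair $U=(A,F)$, where $A$ is an infinite set of \emph{objects} and $F$ is an infinite set of functions $A\to\{0,1\}$, the \emph{attributes}. Throughout, $U$ denotes such a system and $n\in\mathbb N=\{1,2,\ldots\}$. A \emph{system of equations} is a finite set of conditions $f(x)=\delta$ with $f\in F$ and $\delta\in\{0,1\}$. It is \emph{compatible} if it has a solution in $A$. The empty system has solution set $A$.

A \emph{problem} of dimension $\dim z=n$ is a tuple $z=(\nu,f_1,\ldots,f_n)$ with $\nu:\{0,1\}^n\to\mathbb N$ and $f_i\in F$, repetitions being allowed. It asks for the value $z(a)=\nu(f_1(a),\ldots,f_n(a))$ at a given object $a$. The \emph{cells} of $z$ are the nonempty solution sets of the systems $\{f_1(x)=\delta_1,\ldots,f_n(x)=\delta_n\}$. They partition $A$. Let $N(z)$ be their number, and let $N_U(n)$ be the largest $N(z)$ with $\dim z=n$. We call $z$ \emph{separating} if $\nu$ is injective. Such a problem takes exactly $N(z)$ values, and every list of attributes carries one.

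A \emph{decision tree} $\Gamma$ is a finite rooted tree with at least two nodes. The root and its outgoing edges have no labels. The leaves, or \emph{terminal} nodes, are labeled with natural numbers. Every other node $v$ is a \emph{working} node; it is labeled with an attribute $f_v$, and each of its outgoing edges has a label $\delta\in\{0,1\}$ and stands for the equation $f_v(x)=\delta$. The tree is \emph{deterministic} if the root has one child and no working node has two outgoing edges with the same label.

For a node $u$, let $d(u)$ be the number of labeled edges on the path from the root to $u$, and let $A(u)$ be the solution set of their equations. The \emph{depth} $h(\Gamma)$ is the maximum of $d(u)$, and $L(\Gamma)$ is the number of nodes.

A tree \emph{solves} $z$ \emph{nondeterministically} if it uses only the attributes $f_1,\ldots,f_n$, the sets $A(u)$ of its terminal nodes cover $A$, and on each of these sets $z$ equals the label of $u$. If the tree is also deterministic, it solves $z$ \emph{deterministically}. Write $h_U^{ld}(z)$ and $L_U^{ld}(z)$ for the least depth and the least number of nodes of a tree solving $z$ deterministically, and $h_U^{la}(z)$ and $L_U^{la}(z)$ for their nondeterministic counterparts. Their maxima over all $z$ with $\dim z\le n$ are denoted by $h_U^{ld}(n)$, $L_U^{ld}(n)$, $h_U^{la}(n)$, and $L_U^{la}(n)$. Since we can always query $f_1,\ldots,f_n$ in turn,
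\begin{equation}\label{Etriv}
h_U^{la}(n)\le h_U^{ld}(n)\le n .
\end{equation}

Two properties of $U$ control these four functions.

\begin{definition}
The system $U$ satisfies the \emph{condition of reduction with parameter} $m\in\mathbb N$ if every compatible system of equations has the same solutions as one of its subsystems with at most $m$ equations. It satisfies the \emph{condition of reduction} if this holds for some $m$.
\end{definition}

\begin{definition}
A set of $k$ attributes is \emph{independent} if they take all $2^k$ tuples of values on $A$. The \emph{I-dimension} $I(U)$ is the supremum of the sizes of finite independent sets.
\end{definition}

Propositions \ref{P1}--\ref{P4} and Theorems \ref{T1}--\ref{T4} are numbered as in \cite{DM}. The bounds below hold for all $n$. They are in places slightly more precise than those stated there; for example, $2(n+1)^{I(U)}$ replaces $2(4n)^{I(U)}$.

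\begin{proposition}\label{P1}
{\rm (LOG)} If $U$ satisfies the condition of reduction with parameter $m$, then $\log_2(n+1)\le h_U^{ld}(n)\le m^2\log_2(n+1)$.

{\rm (LIN)} If the condition of reduction fails, then $h_U^{ld}(n)=n$.
\end{proposition}

\begin{proposition}\label{P2}
{\rm (CON)} If $U$ satisfies the condition of reduction with parameter $m$, then $h_U^{la}(n)\le m$.

{\rm (LIN)} If the condition of reduction fails, then $h_U^{la}(n)=n$.
\end{proposition}

\begin{proposition}\label{P3}
{\rm (POL)} If $I(U)<\infty$, then $2(n+1)\le L_U^{ld}(n)\le 2(n+1)^{I(U)}$.

{\rm (EXP)} If $I(U)=\infty$, then $L_U^{ld}(n)=2^{n+1}$.
\end{proposition}

\begin{proposition}\label{P4}
For every $U$, we have $L_U^{la}(n)=L_U^{ld}(n)=2N_U(n)$.
\end{proposition}

These propositions attach one of the labels LOG, CON, LIN, POL, EXP to each of $h_U^{ld},h_U^{la},L_U^{ld},L_U^{la}$. The four labels form the \emph{local type} of $U$.

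\begin{theorem}\label{T1}
The local types of infinite binary information systems are exactly the three rows of Table \ref{tab1}.
\end{theorem}

\begin{table}[h]
\centering
\caption{The three local types and their criteria}\label{tab1}
\begin{tabular}{|l|llll|ll|}\hline
Class & $h_U^{ld}$ & $h_U^{la}$ & $L_U^{ld}$ & $L_U^{la}$ & Reduction & $I(U)$\\\hline
$W_1^l$ & LOG & CON & POL & POL & holds & finite\\
$W_2^l$ & LIN & LIN & POL & POL & fails & finite\\
$W_3^l$ & LIN & LIN & EXP & EXP & fails & infinite\\\hline
\end{tabular}
\end{table}

Let $W_i^l$ be the class of systems whose type is given by row $i$. We turn to simultaneous bounds on time and space.

\begin{definition}
Functions $\varphi,\psi:\mathbb N\to\mathbb N\cup\{0\}$ form a \emph{boundary $ld$-pair} of $U$ if every problem $z$ is solved deterministically by some tree $\Gamma$ with $h(\Gamma)\le\varphi(\dim z)$ and $L(\Gamma)\le\psi(\dim z)$. We call $U$ \emph{$ld$-reachable} if $(h_U^{ld},L_U^{ld})$ is such a pair. \emph{Boundary $la$-pairs} and \emph{$la$-reachability} are defined in the same way, with nondeterministic solutions and the pair $(h_U^{la},L_U^{la})$.
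\end{definition}

\begin{theorem}\label{T2}
Every system $U\in W_1^l$ is $ld$-reachable and is not $la$-reachable. It satisfies the condition of reduction with some parameter $m$, and for any such $m$,
\[
\bigl(m,\ (m+1)L_U^{la}(n)/2+1\bigr)
\]
is a boundary $la$-pair of $U$.
\end{theorem}

\begin{theorem}\label{T3}
Every system in $W_2^l$ is both $ld$-reachable and $la$-reachable.
\end{theorem}

\begin{theorem}\label{T4}
Every system in $W_3^l$ is both $ld$-reachable and $la$-reachable.
\end{theorem}

\section{Proofs of Propositions \ref{P1}--\ref{P4}}\label{S3}

We first treat the number of nodes, beginning with the main lemma.

\begin{lemma}\label{Ldim}
Let a problem $z$ take exactly $k$ values on $A$, and let $\Gamma$ solve $z$ nondeterministically. Then $L(\Gamma)\ge 2k$. If $L(\Gamma)=2k$, then $h(\Gamma)\ge\log_2 k$.
\end{lemma}

\begin{proof}
Let $\chi_u:A\to\mathbb R$ be the indicator function of $A(u)$, and let $w$ be the number of working nodes. Consider the list of $w+1$ functions consisting of the constant $\mathbf 1$ and the product $g_v=\chi_vf_v$ for each working node $v$. Let $V$ be its span. For the root and its children, $\chi_u=\mathbf 1$. For a child $u$ of a working node $v$,
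\begin{equation}\label{Echild}
\chi_u=g_v\qquad\text{or}\qquad \chi_u=\chi_v-g_v,
\end{equation}
according as the edge into $u$ is labeled $1$ or $0$. Going down the tree, we see that every $\chi_u$ lies in $V$.

For each value of $z$, choose a terminal node whose set contains an object with that value. The chosen nodes $u_1,\ldots,u_k$ have nonempty disjoint sets, so their indicators are linearly independent. Hence $w+1\ge\dim V\ge k$, and $L(\Gamma)\ge 1+w+k\ge 2k$.

Suppose that $L(\Gamma)=2k$. Then $u_1,\ldots,u_k$ are all the terminal nodes, so $\chi_{u_1}+\cdots+\chi_{u_k}=\mathbf 1$. Also $w+1=\dim V$, so our list is a basis of $V$. We may therefore define a linear functional $\lambda$ on $V$ by $\lambda(\mathbf 1)=1$ and $\lambda(g_v)=2^{-d(v)-1}$. Going down the tree again, \eqref{Echild} gives $\lambda(\chi_u)=2^{-d(u)}$ for every node $u$. Thus
\[
1=\lambda(\mathbf 1)=\sum_{j=1}^k2^{-d(u_j)}\ge k\,2^{-h(\Gamma)}.\qedhere
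\]
\end{proof}

\begin{lemma}\label{Lprune}
Every problem $z$ is solved deterministically by a tree of depth $h_U^{ld}(z)$ with at most $2N(z)$ nodes.
\end{lemma}

\begin{proof}
Among the trees of least depth solving $z$ deterministically, take one with the fewest nodes. The nodes whose sets contain a given object form a single path from the root to a terminal node. So the terminal sets are disjoint, and the set of a working node $v$ is the disjoint union of the sets of its children.

No child $u$ of $v$ has $A(u)=A(v)$. Otherwise we could replace the subtree at $v$ by the subtree at $u$: the remaining nodes would keep their sets, and any discarded terminal node would have an empty set. Hence every working node has two children, both with nonempty sets. If there are $t$ terminal nodes, the tree therefore has $2t-1$ nodes besides the root. The terminal sets are disjoint nonempty unions of cells, so $t\le N(z)$.
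\end{proof}

\begin{lemma}\label{Lcells}
The function $N_U$ is increasing, and $N_U(n)\ge n+1$. If $I(U)=\infty$, then $N_U(n)=2^n$. Otherwise, $N_U(n)\le(n+1)^{I(U)}$.
\end{lemma}

\begin{proof}
Given a finite partition of $A$, only finitely many functions $A\to\{0,1\}$ are constant on all its parts. As $F$ is infinite, some attribute splits a part. Hence $N_U(1)=2$ and $N_U(n+1)\ge N_U(n)+1$. The claim for $I(U)=\infty$ is immediate from the definition.

Let $I(U)<\infty$, fix $f_1,\ldots,f_n$, and put $f_J=\prod_{j\in J}f_j$ for $J\subseteq\{1,\ldots,n\}$. The indicator of the solution set of $\{f_j(x)=\delta_j:j\in J\}$ is a product of factors $f_j$ or $1-f_j$. It therefore equals $\pm f_J$ plus a linear combination of the $f_K$ with $K$ a proper subset of $J$. In particular, the span of all these products contains the indicators of the cells, which are linearly independent.

If $|J|>I(U)$, then for some choice of the $\delta_j$ the indicator above is zero, so $f_J$ is a combination of shorter products. Thus the $f_J$ with $|J|\le I(U)$ already span the whole space. There are at most $(n+1)^{I(U)}$ of them.
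\end{proof}

\begin{proof}[Proof of Propositions \ref{P3} and \ref{P4}]
Apply Lemma \ref{Ldim} to a separating problem of dimension $n$ with $N_U(n)$ cells, and Lemma \ref{Lprune} to all problems of dimension at most $n$. Since $N_U$ is increasing, we get
\[
2N_U(n)\le L_U^{la}(n)\le L_U^{ld}(n)\le 2N_U(n).
\]
This is Proposition \ref{P4}. Lemma \ref{Lcells} now gives Proposition \ref{P3}.
\end{proof}

Next we treat the depth. Call a compatible system \emph{irredundant} if none of its equations follows, on $A$, from the others. No proper subsystem of such a system has the same solutions, and every subsystem is again irredundant.

\begin{lemma}\label{Lirr}
If $U$ satisfies the condition of reduction with parameter $m$, then $I(U)\le m$. If the condition of reduction fails, then $h_U^{la}(n)\ge n$ for all $n$.
\end{lemma}

\begin{proof}
For an independent set $\{f_1,\ldots,f_k\}$, the system $\{f_1(x)=0,\ldots,f_k(x)=0\}$ is irredundant. This proves the first claim.

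If the condition fails, some compatible system is not equivalent to any subsystem with at most $n$ equations. A smallest equivalent subsystem is irredundant, and we keep $n$ of its equations to obtain an irredundant system $S$. Let $z$ be a separating problem on the $n$ attributes of $S$, and let $a$ be a solution of $S$. In a tree solving $z$ nondeterministically, take a terminal node $u$ with $a\in A(u)$. The equations on the path to $u$ hold at $a$, so they belong to $S$. They also imply $S$, because $z$ is separating and is constant on $A(u)$. By irredundancy, they are all of $S$, and so $d(u)\ge n$.
\end{proof}

\begin{lemma}\label{Lrules}
If $U$ satisfies the condition of reduction with parameter $m$, then every problem $z$ is solved nondeterministically by a tree of depth at most $m$ with at most $(m+1)N(z)+1$ nodes.
\end{lemma}

\begin{proof}
Each cell is defined by at most $m$ equations in the attributes of $z$. For each cell, attach to the root a separate path that checks these equations and ends in the value of $z$ on the cell.
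\end{proof}

\begin{lemma}\label{Lhalf}
If $U$ satisfies the condition of reduction with parameter $m$, then $h_U^{ld}(z)\le m\log_2N(z)$ for every problem $z$.
\end{lemma}

\begin{proof}
Let $z=(\nu,f_1,\ldots,f_n)$. We find the cell of an unknown object in rounds. Let $\mathcal C$ be the set of cells consistent with the answers so far, and suppose that $|\mathcal C|\ge2$. For each $i$, choose a value $\delta_i$ that $f_i$ takes on at least half of the cells in $\mathcal C$. Let $S$ be a maximal compatible subsystem of
\[
\{f_1(x)=\delta_1,\ldots,f_n(x)=\delta_n\}.
\]
By maximality, each solution of $S$ violates all the equations left out of $S$. So the solutions of $S$ form a single cell of $z$, not necessarily in $\mathcal C$. By the condition of reduction, at most $m$ equations of $S$ define this cell. Query their attributes.

If all these equations hold, we know the cell of the object. If one fails, at least half of $\mathcal C$ is eliminated. In either case, at most $|\mathcal C|/2$ cells remain. After at most $\log_2N(z)$ rounds one cell is left, and we output the value of $z$ on it.
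\end{proof}

\begin{proof}[Proof of Propositions \ref{P1} and \ref{P2}]
If the condition of reduction fails, both (LIN) statements follow from Lemma \ref{Lirr} and \eqref{Etriv}. Suppose that it holds with parameter $m$. Lemma \ref{Lrules} gives (CON). Lemmas \ref{Lhalf}, \ref{Lcells}, and \ref{Lirr} give
\[
h_U^{ld}(n)\le m\log_2N_U(n)\le m\,I(U)\log_2(n+1)\le m^2\log_2(n+1).
\]
Finally, a separating problem with $N_U(n)\ge n+1$ cells requires at least $n+1$ terminal nodes, whereas a deterministic tree of depth $h$ has at most $2^h$. Hence $h_U^{ld}(n)\ge\log_2(n+1)$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S4}

\begin{proof}
By Lemma \ref{Lirr}, the condition of reduction forces $I(U)<\infty$. So the last two columns of Table \ref{tab1} list all possible cases, and Propositions \ref{P1}--\ref{P4} give the other four columns. Each case occurs with $A=\mathbb N$.

\emph{Row 1.} Take the indicators of the sets $\{x:x>i\}$, $i\in\mathbb N$. Every equation is an upper or a lower bound on $x$, and only the strongest bound of each kind matters. So the condition of reduction holds with parameter $2$.

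\emph{Row 2.} Take the indicators $p_i$ of the singletons $\{i\}$. Two of them never equal $1$ together, so $I(U)=1$. The system $\{p_1(x)=0,\ldots,p_n(x)=0\}$ is irredundant for every $n$, so the condition of reduction fails.

\emph{Row 3.} Take all functions $\mathbb N\to\{0,1\}$. The last $n$ binary digits of $x$ are independent attributes for every $n$, so $I(U)=\infty$.
\end{proof}

\section{Proofs of Theorems \ref{T2}--\ref{T4}}\label{S5}

By Lemma \ref{Lprune} and Proposition \ref{P4}, each problem of dimension $n$ is solved deterministically by a tree of depth at most $h_U^{ld}(n)$ with at most $2N_U(n)=L_U^{ld}(n)$ nodes. Thus every system $U$ is $ld$-reachable, and only the nondeterministic claims remain.

\begin{proof}[Proof of Theorem \ref{T2}]
By Table \ref{tab1}, $U$ satisfies the condition of reduction with some parameter $m$. Since $N_U(n)=L_U^{la}(n)/2$, Lemma \ref{Lrules} gives the stated boundary $la$-pair.

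Now let $n=2^m$, and let $z$ be a separating problem of dimension $n$ with $N_U(n)$ cells. Suppose that $\Gamma$ solves $z$ nondeterministically and $L(\Gamma)\le L_U^{la}(n)=2N_U(n)$. By Lemma \ref{Ldim}, equality holds and
\[
h(\Gamma)\ge\log_2N_U(n)\ge\log_2(n+1)>m\ge h_U^{la}(n).
\]
So $U$ is not $la$-reachable.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T3} and \ref{T4}]
In both classes, $h_U^{la}=h_U^{ld}$ and $L_U^{la}=L_U^{ld}$. The deterministic trees that show $ld$-reachability therefore also show $la$-reachability.
\end{proof}

\section{Conclusions}\label{S6}

We have proved the local classification of infinite binary information systems and its trade-off theorems without appeal to earlier results on decision trees. A single dimension count explains why nondeterminism saves no nodes in the worst case, and why attaining that number of nodes requires at least logarithmic depth. The proof of Lemma \ref{Ldim} does not use the restriction to the attributes of the problem, so this lemma is available in the global approach as well.

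\end{document}
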